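# SMALLEST FAMILIES OF ALMOST OPTIMAL RISK SENSITIVE ADAPTIVE CONTROLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov process with compact state and action spaces has a positive continuous transition density that depends on an unknown parameter. Let $k(\varepsilon)$ be the least number of history dependent controls such that, for every parameter, one of them is $\varepsilon$-optimal for the infinite horizon risk sensitive cost. The parameter set is compact and convex in a Hilbert space, the optimal feedback is unique, and the log-density and the optimal cost satisfy second order regularity conditions. It is shown that, outside a borderline case, $k(\varepsilon)$ has exact order $\varepsilon^{-\nu/2}$, where $\nu$, assumed finite, is the largest positive index of an explicit family of quadratic forms. The constant is found asymptotically for small finite dimensional balls. The index is finite for a class of smooth nondegenerate nonparametric models. In an infinite dimensional example, order $\varepsilon^{-\nu/2}$ adaptive controls suffice, while at least $\exp(\kappa\varepsilon^{-1/2})$ stationary controls are needed.

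## 1. INTRODUCTION

Let $(X_n, n\in\mathbb N)$ be a controlled Markov process on a compact metric space $E$, started from a fixed state. Its transition measure $P^{\alpha v}(x,\cdot)$ depends on an action $v\in U$ and an unknown parameter $\alpha\in A$, where $U$ and $A$ are compact metric spaces. A *control* is a sequence $(v_n)$ in which $v_n$ is a $U$-valued Borel function of $X_0,\dots,X_n$ and of an auxiliary random variable $\xi$ whose law does not depend on $\alpha$. For a continuous $c:E\times U\to\mathbb R$ and a risk factor $\gamma>0$ put

$$J^\alpha((v_n))=\limsup_{n\to\infty}\frac1n\log \mathbb E^\alpha\exp\Big(\sum_{i=0}^{n-1}\gamma c(X_i,v_i)\Big).\tag{1}$$

Let $\lambda_\alpha$ be the infimum of (1). A control is *$\varepsilon$-optimal at $\alpha$* if $J^\alpha\le\lambda_\alpha+\varepsilon$.

Duncan, Pasik-Duncan and Stettner [7], extending their work on the average cost [6], obtain by compactness a finite family of stationary controls that contains an $\varepsilon$-optimal control for each parameter. Their adaptive procedures select a member of the family at a nonrandom time $T$. The cost is then evaluated conditionally on the first $T$ states, so the risk of a wrong selection does not enter the exponent. The size of the family is not estimated, and its members do not themselves learn. This suggests the following problem.

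*For $\varepsilon\ge0$ find the least number $k(\varepsilon)$ of controls, each allowed to use the whole history, such that for every $\alpha\in A$ one of them is $\varepsilon$-optimal at $\alpha$.*

Thus $\log_2k(\varepsilon)$ measures how much must be told about $\alpha$ in advance if the rest is to be learned at the expense of (1). For the average cost per unit time, one control suffices under an identifiability condition [12]. For (1) it need not suffice, because exponentially rare paths on which the process imitates another parameter contribute to the cost.

The problem is treated for positive continuous densities and a convex $A$ in a Hilbert space. The optimal feedback is assumed unique, and the log-density and $\lambda_\alpha$ are assumed twice differentiable in $\alpha$, with uniformly continuous second derivatives. The answer is governed by quadratic forms $Q_\alpha$. In smooth finite dimensional models $Q_\alpha$ is the curvature of the loss from using a wrong feedback, minus a risk sensitive version of the Fisher information.

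Let $\nu$ be the supremum of the dimensions of subspaces on which some $Q_\alpha$ is positive definite. If $\nu<\infty$ and the next eigenvalue (in the max-min sense) is strictly negative for every $\alpha$, then

$$k(\varepsilon)\asymp\varepsilon^{-\nu/2}\qquad(\varepsilon\to0).\tag{2}$$

In other words, $\nu$ coordinates of the parameter must be supplied with accuracy $\sqrt\varepsilon$. All the others, even infinitely many, are needed only with a fixed accuracy. If (2) applies with $\nu=0$, finitely many controls give exact optimality.

Section 2 collects properties of the Bellman equation. Section 3 finds the sets of parameters that one control can serve. Section 4 proves (2) and gives the constant on small finite dimensional balls at nondegenerate points. Section 5 verifies the assumptions for smooth nondegenerate models, shows that $\nu<\infty$ for a nonparametric class, and solves two examples. The first example shows that (2) can fail in the borderline case, which is not settled in general.

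Covering numbers for linear quadratic problems with fixed feedbacks were studied in [16], and the computation of small policy sets for risk neutral finite models in [8] and [11]. Merhav gave sufficient conditions for one strategy to minimize exponential moments for all memoryless sources [13], and change of measure bounds for risk sensitive estimation [14]. Section 3 uses known tools: Blackwell's half-space principle [1], exponential weights [2], [3], and a cost-biased likelihood [10]. Bounding a dimension by the signature of a quadratic form is an idea used in optimal transport [15]. The contribution of this paper is the exponent in (2) and the accompanying results of Sections 4 and 5. I know of no earlier determination of the growth of $k(\varepsilon)$ for the cost (1).

## 2. RISK SENSITIVE CONTROL PROBLEMS WITH UNNORMALIZED KERNELS

Fix a probability measure $\eta$ on $E$ and a point $\bar x\in E$. The following is assumed throughout.

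**(A1)** $P^{\alpha v}(x,dy)=p(x,y,\alpha,v)\,\eta(dy)$, where $p$ is positive and continuous.

Let $\mathcal C=C(E\times E\times U)$ with the supremum norm, and put
$$\ell_\alpha(x,y,v)=\log p(x,y,\alpha,v),\qquad g_\alpha(x,y,v)=\gamma c(x,v)+\ell_\alpha(x,y,v).$$
The map $\alpha\mapsto g_\alpha\in\mathcal C$ is continuous. For $g\in\mathcal C$ and a Borel $u:E\to U$ write
$$g^u(x,y)=g(x,y,u(x)),\qquad S_n(g)=\sum_{i<n}g(X_i,X_{i+1},v_i).$$
Let $\bar{\mathbb E}$ denote expectation when $X_1,X_2,\dots$ are independent of each other and of $\xi$, with law $\eta$. For every control, the expectation in (1) equals $\bar{\mathbb E}\exp S_n(g_\alpha)$.

For $g\in\mathcal C$ consider the Bellman equation

$$w(x)+\Psi=\min_{v\in U}G(x,v),\qquad G(x,v)=\log\int e^{g(x,y,v)+w(y)}\eta(dy).\tag{3}$$

The next lemma is standard (cf. [5], [7]).

**LEMMA 1.** *Equation (3) has a unique solution $(\Psi(g),w_g)\in\mathbb R\times C(E)$ with $w_g(\bar x)=0$, and it depends continuously on $g$. For every control and initial state,*
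$$\bar{\mathbb E}\exp S_n(g)\ge\exp(n\Psi(g)-2\|g\|).\tag{4}$$
*If $u_g$ is a Borel minimizer in (3) and $v_i=u_g(X_i)$, then*
$$\bar{\mathbb E}\exp S_n(g)\le\exp(n\Psi(g)+2\|g\|).\tag{5}$$

*Proof.* Let $Tw$ be the right-hand side of the first equation in (3). For every $w$,
$$|Tw(x)-Tw(x')|\le\max_{y,v}|g(x,y,v)-g(x',y,v)|\le2\|g\|.\tag{6}$$
Schauder's theorem applied to $w\mapsto Tw-Tw(\bar x)$ gives a solution. Borel minimizers exist since $G$ is continuous and $U$ is compact. Iterating (3) gives
$$\bar{\mathbb E}\exp(S_n(g)+w(X_n))\ge\exp(n\Psi+w(X_0)),$$
with equality for $u_g$. With (6) this proves (4) and (5), which determine $\Psi$.

Let $w,w'$ be two solutions and $z=w'-w$. Using a minimizer for $w$, we see that $e^{z(x)}$ is at most the mean of $e^z$ under a probability measure equivalent to $\eta$. At a maximum point this forces $z=\max z$ $\eta$-a.e. Then $Tw'-Tw$ is constant, so $z=0$. Continuity in $g$ follows from (6), the Arzelà–Ascoli theorem and uniqueness. ∎

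Consequently $\lambda_\alpha=\Psi(g_\alpha)$ is continuous in $\alpha$. Also $\Psi(g+t)=\Psi(g)+t$ for constants $t$.

Write $G_g$ for the function in (3). For a Borel $u$ define the *twisted* transition density
$$q_{g,u}(x,y)=\exp\big(g^u(x,y)+w_g(y)-G_g(x,u(x))\big).$$
It lies between $e^{-4\|g\|}$ and $e^{4\|g\|}$, so it has a unique invariant density $\rho_{g,u}$. Put $m_{g,u}(x,y)=\rho_{g,u}(x)q_{g,u}(x,y)$. Below, $\langle\cdot,\cdot\rangle$ denotes the integral of a product with respect to $\eta\otimes\eta$.

**LEMMA 2.** *Let $g,g'\in\mathcal C$ and $\varphi=g'-g$, and let $u,u'$ be Borel minimizers for $g,g'$. Then*
$$\langle\varphi^{u'},m_{g,u'}\rangle\le\Psi(g')-\Psi(g)\le\langle\varphi^u,m_{g',u}\rangle .$$

*Proof.* Put $z=w_{g'}-w_g$. By (3) and Jensen's inequality,
$$\begin{aligned}z(x)+\Psi(g')-\Psi(g)&\le G_{g'}(x,u(x))-G_g(x,u(x))\\&=-\log\int e^{-\varphi^u(x,y)-z(y)}q_{g',u}(x,y)\,\eta(dy)\\&\le\int(\varphi^u(x,y)+z(y))\,q_{g',u}(x,y)\,\eta(dy).\end{aligned}$$
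Integrating against $\rho_{g',u}$ cancels $z$ and gives the upper bound. Interchanging $g$ and $g'$ gives the lower bound. ∎

Abbreviate $G_\alpha=G_{g_\alpha}$ and $w_\alpha=w_{g_\alpha}$. The second assumption is the following.

**(A2)** For all $\alpha\in A$ and $x\in E$, the function $G_\alpha(x,\cdot)$ has a unique minimizer $u_\alpha(x)$.

Under (A2), let $q_\alpha,\rho_\alpha,m_\alpha$ be the densities associated with $(g_\alpha,u_\alpha)$.

**LEMMA 3.** *Assume (A2). Then $u_\alpha$ is continuous, and if $g\to g_\alpha$, any minimizers $u_g$ converge uniformly to $u_\alpha$. If $g\to g_\alpha$ and $u\to u_\alpha$ uniformly, then $m_{g,u}\to m_\alpha$ uniformly.*

*Proof.* If $g_n\to g_\alpha$, then $G_{g_n}\to G_\alpha$ uniformly by Lemma 1. So if $x_n\to x$, every limit point of $u_{g_n}(x_n)$ minimizes $G_\alpha(x,\cdot)$ and equals $u_\alpha(x)$. By compactness this proves the first two claims.

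For the last claim, $q=q_{g,u}$ tends to $q_\alpha$ uniformly, and $a\le q\le1/a$ for a fixed $a>0$. The invariance equations give, for $\rho=\rho_{g,u}$,
$$\|\rho-\rho_\alpha\|_1\le(1-a)\|\rho-\rho_\alpha\|_1+\|q-q_\alpha\|_\infty,$$
$$\|\rho-\rho_\alpha\|_\infty\le a^{-1}\|\rho-\rho_\alpha\|_1+\|q-q_\alpha\|_\infty .$$
Hence $\rho\to\rho_\alpha$ uniformly. ∎

The next bound is used to compare adaptive and stationary families.

**LEMMA 4.** *There is $a>0$ such that for all $\alpha$ and all Borel $u$,*
$$J^\alpha((u(X_n)))-\lambda_\alpha\ge a\int D\,d\eta,\qquad D(x)=G_\alpha(x,u(x))-\min_vG_\alpha(x,v).$$

*Proof.* We have
$$e^{g_\alpha^u(x,y)}=e^{\lambda_\alpha+D(x)+w_\alpha(x)-w_\alpha(y)}q_{g_\alpha,u}(x,y).$$
So, up to a bounded factor, the expectation in (1) is $e^{n\lambda_\alpha}$ times the expectation of $\exp\sum_{i<n}D(X_i)$ under the twisted chain. Apply Jensen's inequality, using $D\ge0$ and $q_{g_\alpha,u}\ge a:=\exp(-4\max_\beta\|g_\beta\|)$. ∎

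## 3. ADAPTIVE CONTROL WITH A WEIGHTED LIKELIHOOD

Only (A1) is used in this section. Put $f_\alpha=g_\alpha-\lambda_\alpha$ and $M=\max_\alpha\|f_\alpha\|$. For every control,
$$J^\alpha-\lambda_\alpha=\limsup_n n^{-1}\log\bar{\mathbb E}\exp S_n(f_\alpha).\tag{7}$$
For a probability measure $\mu$ on $A$ let $g_\mu=\int g_\alpha\,d\mu$ and $f_\mu=\int f_\alpha\,d\mu$, and define
$$\Delta(\mu)=\Psi(f_\mu)=\Psi(g_\mu)-\int\lambda_\alpha\,\mu(d\alpha).$$
For nonempty $B\subset A$ let $\Delta(B)$ be the supremum of $\Delta(\mu)$ over finitely supported $\mu$ on $B$. Point masses show that $\Delta(B)\ge0$.

An adaptive procedure for $B$ is given by the following steps, where $t_j=j(j-1)/2$ and $\theta_j=j^{-3/2}$ for $j\ge1$.

1. Choose a probability measure $\pi$ with positive mass at each point of a countable dense set $B_0\subset B$, and no mass elsewhere.
2. Let $\mathcal K$ be the convex hull of $\{f_\alpha:\alpha\in B\}$. For each $j$ choose a finite ordered set $\mathcal K_j\subset\mathcal K$ that is a $1/j$-net for the closure of $\mathcal K$.
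3. At time $t_j$ form the probability measure
$$\mu_j(\alpha)\propto\pi(\alpha)\exp\big(\theta_j[S_{t_j}(\ell_\alpha)-t_j\lambda_\alpha]\big),\qquad\alpha\in B_0 .$$
4. Take the first $\varphi_j\in\mathcal K_j$ with $\|\varphi_j-f_{\mu_j}\|\le1/j$. Use $v_i=u_{\varphi_j}(X_i)$ for $t_j\le i<t_{j+1}$.

The steps are feasible because the convex hull of a totally bounded set is totally bounded, and $f_{\mu_j}$ lies in the closure of $\mathcal K$.

**THEOREM 1.** *Every control satisfies $\sup_{\alpha\in B}(J^\alpha-\lambda_\alpha)\ge\Delta(B)$. The control of steps 1–4 attains equality.*

*Proof.* For finitely supported $\mu$ on $B$, Hölder's inequality and (4) give
$$\int\log\bar{\mathbb E}\exp S_n(f_\alpha)\,\mu(d\alpha)\ge\log\bar{\mathbb E}\exp S_n(f_\mu)\ge n\Delta(\mu)-2M .$$
With (7) this proves the lower bound.

For the procedure, put $Y_j(\alpha)=S_{t_{j+1}}(f_\alpha)-S_{t_j}(f_\alpha)$ and $\bar Y_j=\int Y_j\,d\mu_j$, so that $|Y_j|\le Mj$. Let $R_0=0$ and
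$$R_j(\alpha)=\sum_{l\le j}\big(Y_l(\alpha)-\bar Y_l-\tfrac12\theta_lM^2l^2\big).$$
Terms that do not depend on $\alpha$ cancel in step 3, so $\mu_j\propto e^{\theta_jR_{j-1}}\pi$. Hoeffding's lemma under $\mu_j$, followed for $j\ge2$ by Jensen's inequality, gives
$$\int e^{\theta_jR_j}d\pi\le\int e^{\theta_jR_{j-1}}d\pi\le\Big(\int e^{\theta_{j-1}R_{j-1}}d\pi\Big)^{\theta_j/\theta_{j-1}}.$$
By induction the left-hand side is at most 1. Hence, on every path and for $\alpha\in B_0$,
$$S_{t_{j+1}}(f_\alpha)\le\sum_{l\le j}\bar Y_l+j^{3/2}\big(\tfrac12M^2-\log\pi(\alpha)\big).\tag{8}$$

By step 4, $\bar Y_l\le S_{t_{l+1}}(\varphi_l)-S_{t_l}(\varphi_l)+1$. Since $\Psi(\varphi_l)\le\Delta(B)$, inequality (5) yields
$$\bar{\mathbb E}[e^{\bar Y_l}\mid X_0,\dots,X_{t_l}]\le\exp(l\Delta(B)+2M+1).$$
Combining this with (8),
$$\log\bar{\mathbb E}\exp S_n(f_\alpha)\le n\Delta(B)+O(n^{3/4})$$
for $n=t_{j+1}$. An incomplete block contributes $O(n^{1/2})$, so the bound holds for all $n$. Thus $J^\alpha-\lambda_\alpha\le\Delta(B)$ on $B_0$. By (7), the values of $J^\alpha-\lambda_\alpha$ at $\alpha$ and $\beta$ differ by at most $\|f_\alpha-f_\beta\|$, so the bound extends to $B$. ∎

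Let $k(\varepsilon,B)$ be defined like $k(\varepsilon)$, with $B$ in place of $A$.

**COROLLARY 1.** *For $\varepsilon\ge0$, $k(\varepsilon,B)$ is the least number of sets $B'\subset B$ with $\Delta(B')\le\varepsilon$ that cover $B$.*

## 4. THE SIZE OF THE SMALLEST FAMILY

Two further assumptions are made. In the second, $\|\cdot\|_1$ is the norm of $L^1(\eta\otimes\eta)$.

**(A3)** $A$ is a compact convex subset of a real Hilbert space with norm $|\cdot|$. Put $V=\operatorname{span}(A-A)$. On every segment $\{\alpha+th\}\subset A$, the functions $t\mapsto\ell_{\alpha+th}(x,y,v)$ and $t\mapsto\lambda_{\alpha+th}$ are of class $C^2$. Their first derivatives at $\alpha$ are given by linear maps on $V$. Their second derivatives are given by quadratic maps $h\mapsto\ell''_\alpha[h]\in\mathcal C$ and $h\mapsto\lambda''_\alpha[h]\in\mathbb R$ on $V$.

**(A4)** There are a constant $C$ and a function $\omega$ with $\omega(t)\to0$ as $t\to0$ such that, for all $h\in V$ with $|h|\le1$, all $\alpha,\beta\in A$ and all Borel $u,u'$,
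$$\|\ell''_\alpha[h]^u\|_1+|\lambda''_\alpha[h]|\le C,$$
$$\|\ell''_\alpha[h]^u-\ell''_\beta[h]^{u'}\|_1+|\lambda''_\alpha[h]-\lambda''_\beta[h]|\le\omega\big(|\alpha-\beta|+\sup_x\operatorname{dist}(u(x),u'(x))\big).$$

Define the bounded quadratic form
$$Q_\alpha[h]=\langle\ell''_\alpha[h]^{u_\alpha},m_\alpha\rangle-\lambda''_\alpha[h],\qquad h\in V,\tag{9}$$
and its max-min values
$$s_j(\alpha)=\sup_{W\subset V,\ \dim W=j}\ \min_{h\in W,\ |h|=1}Q_\alpha[h].$$
Put $s_j=-\infty$ for $j>\dim V$. In finite dimensions the $s_j(\alpha)$, $j\le\dim V$, are the eigenvalues of $Q_\alpha$ in decreasing order.

*Remark.* The following interpretation is not used in the proofs. In a smooth finite dimensional model, let $H_\alpha$ be the Hessian at $\beta=\alpha$ of the loss $J^\beta((u_\alpha(X_n)))-\lambda_\beta$. Let $\Sigma_\alpha$ be the asymptotic covariance of the score under the twisted chain $q_\alpha$. The usual second order perturbation formula for a principal eigenvalue gives $Q_\alpha=H_\alpha-\Sigma_\alpha$. So the positive directions are those in which the loss from a wrong feedback exceeds the information.

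**PROPOSITION 1.** *Assume (A1)–(A4). For $\alpha\in A$ and $\delta>0$ there is $r>0$ with the following property. Every finitely supported $\mu$ on $A_r=\{\beta\in A:|\beta-\alpha|\le r\}$, with barycentre $\bar\beta$, satisfies*
$$\Big|\Delta(\mu)-\frac12\int Q_\alpha[\beta-\bar\beta]\,\mu(d\beta)\Big|\le\delta\int|\beta-\bar\beta|^2\mu(d\beta).\tag{10}$$

*Proof.* Write $h=\beta-\bar\beta$ and $\beta_t=\bar\beta+th\in A_r$. The linear terms in Taylor's formula have $\mu$-mean zero, so
$$\varphi:=g_\mu-g_{\bar\beta}=\int\!\!\int_0^1(1-t)\,\ell''_{\beta_t}[h]\,dt\,\mu(d\beta),$$
$$\int\lambda_\beta\,\mu(d\beta)-\lambda_{\bar\beta}=\int\!\!\int_0^1(1-t)\,\lambda''_{\beta_t}[h]\,dt\,\mu(d\beta).$$
The quantity $\Delta(\mu)$ is $\Psi(g_\mu)-\Psi(g_{\bar\beta})$ minus the second expression.

By Lemma 2, $\Psi(g_\mu)-\Psi(g_{\bar\beta})$ lies between two numbers of the form $\langle\varphi^u,m\rangle$. As $r\to0$, both $g_\mu$ and $g_{\bar\beta}$ tend to $g_\alpha$, uniformly in $\mu$. By Lemma 3, in both numbers $u\to u_\alpha$ and $m\to m_\alpha$ uniformly. Then (A4) gives
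$$\big|\langle\ell''_{\beta_t}[h]^u,m\rangle-\langle\ell''_\alpha[h]^{u_\alpha},m_\alpha\rangle\big|\le\big(o(1)\|m\|_\infty+C\|m-m_\alpha\|_\infty\big)|h|^2=o(1)|h|^2,$$
and also $|\lambda''_{\beta_t}[h]-\lambda''_\alpha[h]|=o(1)|h|^2$. These estimates are uniform in $\mu$, $\beta$ and $t$. Integration gives (10). ∎

The main result follows.

**THEOREM 2.** *Assume (A1)–(A4), and let $\nu\ge0$ be an integer.*

*(i) If $\nu\ge1$ and $s_\nu(\alpha)>0$ for some $\alpha\in A$, then $k(\varepsilon)\ge C^{-1}\varepsilon^{-\nu/2}$ for $0<\varepsilon\le1$, with a constant $C$. Moreover, no countable family contains an optimal control for every parameter.*

*(ii) If $s_{\nu+1}(\alpha)<0$ for every $\alpha\in A$, then $k(\varepsilon)\le C\varepsilon^{-\nu/2}$ for $0<\varepsilon\le1$, with a constant $C$. If this holds with $\nu=0$, then $k(0)<\infty$.*

*Proof.* (i) Choose a $\nu$-dimensional $W\subset V$ and $\kappa>0$ with $Q_\alpha[h]\ge4\kappa|h|^2$ on $W$. Apply Proposition 1 with $\delta=\kappa$.

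Since $W\subset\operatorname{span}(A-A)$, there is a polytope in $A$ whose affine hull contains a translate of $W$. This polytope contains a $\nu$-dimensional ball parallel to $W$. Shrinking the ball towards $\alpha$ gives such a ball $\Gamma\subset A_r$. For the uniform measure $\mu$ on two points $\beta,\beta'\in\Gamma$, (10) gives
$$\Delta(\mu)\ge\kappa|\beta-\beta'|^2/4 .$$
By Theorem 1, the part of $\Gamma$ on which one control is $\varepsilon$-optimal has diameter at most $2\sqrt{\varepsilon/\kappa}$. Comparing $\nu$-dimensional volumes proves the bound. For $\varepsilon=0$ this part has at most one point, which proves the last claim.

(ii) Fix $\alpha$ and choose $\kappa>0$ with $s_{\nu+1}(\alpha)<-\kappa$. The form $\tilde Q=Q_\alpha+\kappa|\cdot|^2$ is not positive definite on any subspace of dimension $\nu+1$. Let $W$ be a subspace of maximal dimension on which it is positive definite, with a $\tilde Q$-orthonormal basis $(e_i)$. By maximality, $\tilde Q\le0$ on the $\tilde Q$-orthogonal complement of $W$. Therefore
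$$Q_\alpha[h]\le|Lh|^2-\kappa|h|^2\quad(h\in V),\qquad Lh=(\tilde Q(h,e_i))_i .$$
Here $L$ is bounded and can be regarded as a map into $\mathbb R^\nu$.

Apply Proposition 1 with $\delta=\kappa/2$. For finitely supported $\mu$ on $A_r$ and any $z\in\mathbb R^\nu$,
$$\Delta(\mu)\le\frac12\int|L(\beta-\bar\beta)|^2\mu(d\beta)\le\frac12\int|L(\beta-\alpha)-z|^2\mu(d\beta).$$
So each set
$$B_z=\{\beta\in A_r:|L(\beta-\alpha)-z|\le\sqrt{2\varepsilon}\}$$
has $\Delta(B_z)\le\varepsilon$. Since $L(A_r-\alpha)$ is bounded in $\mathbb R^\nu$, $O(\varepsilon^{-\nu/2})$ of these sets cover $A_r$. If $\nu=0$, then $L=0$ and $\Delta(A_r)=0$. Finitely many of the neighbourhoods $A_r$, chosen independently of $\varepsilon$, cover $A$. Corollary 1 completes the proof. ∎

Now let $\nu$ be the index defined in the Introduction. If $\nu=\infty$, then $k(\varepsilon)$ grows faster than every power of $1/\varepsilon$. If $\nu<\infty$, then $s_{\nu+1}\le0$ on $A$ automatically. Hence (2) holds except possibly in the *borderline case*, where $s_{\nu+1}(\alpha)=0$ for some $\alpha$.

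On small balls the constant can also be found.

**THEOREM 3.** *Assume (A1)–(A4) and $\dim V=d<\infty$. Let $\alpha$ be in the relative interior of $A$. Suppose $Q_\alpha$ has $\nu\ge1$ positive eigenvalues $s_1,\dots,s_\nu$ and $d-\nu$ negative ones. Let $N(t)$ be the least number of closed balls of radius $t$ that cover*
$$\mathcal E=\Big\{z\in\mathbb R^\nu:\sum_jz_j^2/s_j\le1\Big\}.$$
*For each $\delta\in(0,1)$ there is $r_0>0$ such that the following hold for $0<r\le r_0$.*

*(i) For all $\varepsilon>0$,*
$$N\big((1+\delta)\sqrt{2\varepsilon}/r\big)\le k(\varepsilon,A_r)\le N\big((1-\delta)\sqrt{2\varepsilon}/r\big).$$

*(ii) The set of parameters in $A_r$ at which a given control is optimal lies in a Lipschitz graph of dimension $d-\nu$. Each slice of $A_r$ parallel to the negative eigenspace has a control that is optimal on the whole slice.*

*Proof.* Use orthonormal eigenvector coordinates. Let $W$ be the positive eigenspace and $Lh=(\sqrt{s_j}\,h_j)_{j\le\nu}$. For small $r$, both $A_r-\alpha$ and $(A_r-\alpha)\cap W$ are mapped by $L$ onto $r\mathcal E$. Choose $\delta'>0$ so small that
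$$Q_\alpha[h]+2\delta'|h|^2\le(1-\delta)^{-2}|Lh|^2\quad(h\in V),\tag{11}$$
$$Q_\alpha[h]-2\delta'|h|^2\ge(1+\delta)^{-2}|Lh|^2\quad(h\in W).\tag{12}$$
Apply Proposition 1 with $\delta'$.

By (11), the preimage in $A_r$ of a ball of radius $(1-\delta)\sqrt{2\varepsilon}$ under $\beta\mapsto L(\beta-\alpha)$ has $\Delta\le\varepsilon$. This gives the upper bound in (i). With $\varepsilon=0$ it gives the claim about slices in (ii).

Let $B\subset A_r\cap(\alpha+W)$ satisfy $\Delta(B)\le\varepsilon$. By (12), every finitely supported probability measure on $L(B-\alpha)$, and hence on its closure, has variance at most $2\varepsilon(1+\delta)^2$. The centre of the smallest ball containing this closure is a convex combination of points of the closure on the boundary sphere. Those weights give a variance equal to the squared radius. So the radius is at most $(1+\delta)\sqrt{2\varepsilon}$, and the lower bound in (i) follows.

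Finally, let one control be optimal at $\beta,\beta'\in A_r$, and put $h=\beta-\beta'$. Theorem 1 and (10) give $Q_\alpha[h]\le2\delta'|h|^2$, that is,
$$\sum_{j\le\nu}(s_j-2\delta')h_j^2\le\sum_{j>\nu}(2\delta'-s_j)h_j^2 .$$
The coefficients on the left are positive by (12). So on the set of such parameters, the first $\nu$ coordinates are a Lipschitz function of the others. ∎

Let $\vartheta_\nu$ be the least density of a covering of $\mathbb R^\nu$ by equal balls. Then $N(t)\sim\vartheta_\nu\sqrt{s_1\cdots s_\nu}\,t^{-\nu}$ as $t\to0$ (see [9]). This gives the following.

**COROLLARY 2.** *Under the assumptions of Theorem 3, the upper and lower limits of $(2\varepsilon/r^2)^{\nu/2}k(\varepsilon,A_r)$ as $\varepsilon\to0$ both tend to $\vartheta_\nu\sqrt{s_1\cdots s_\nu}$ as $r\to0$.*

## 5. SMOOTH AND NONPARAMETRIC MODELS

A function is called *smooth* in some variables if it extends to a neighbourhood of their range and has derivatives of all orders in them, jointly continuous in all variables. Consider the following assumptions.

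**(B1)** $U\subset\mathbb R^m$, $c$ is smooth in $v$, and (A2) holds. Each $u_\alpha(x)$ is interior to $U$, and the Hessian of $G_\alpha(x,\cdot)$ is positive definite there.

**(B2)** $A\subset\mathbb R^d$ is convex, and $p$ is smooth in $(\alpha,v)$.

**(B3)** The measure $\eta$ has full support. The set $A$ is a convex set of positive functions, compact in $C(E)$ and regarded as a subset of $L^2(\eta)$. For a positive $p_0$ that is smooth in $v$,
$$p(x,y,\alpha,v)=\frac{p_0(x,y,v)\,\alpha(y)}{Z_\alpha(x,v)},\qquad Z_\alpha(x,v)=\int p_0(x,y,v)\,\alpha(y)\,\eta(dy).$$

*Remark.* Under (B2) or (B3), the first two $v$-derivatives of $\log\int pe^w\,d\eta$ are bounded independently of $w$. So (B1) holds if $U$ is convex and $c$ is a smooth cost plus a sufficiently large multiple of $|v-v_0|^2$, with $v_0$ interior to $U$.

**PROPOSITION 2.** *If (A1), (B1) and either (B2) or (B3) hold, then (A3) and (A4) hold. In case (B3), $\lambda$ extends near each $\alpha\in A$ to an infinitely differentiable function on an open subset of $L^1(\eta)$.*

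*Proof.* Let $\mathbb B=\mathbb R^d$ in case (B2) and $\mathbb B=L^1(\eta)$ in case (B3). Put $K_\beta=e^{\gamma c}p(\cdot,\cdot,\beta,\cdot)$. Consider $\beta\in\mathbb B$, $u\in C(E,\mathbb R^m)$, $w\in C(E)$ with $w(\bar x)=0$, and $\lambda\in\mathbb R$, near $(\alpha,u_\alpha,w_\alpha,\lambda_\alpha)$. Define
$$F_1(x)=\int K_\beta(x,y,u(x))e^{w(y)}\eta(dy)-e^{w(x)+\lambda},$$
$$F_2(x)=\int\partial_vK_\beta(x,y,u(x))e^{w(y)}\eta(dy).$$

The map $F=(F_1,F_2)$ into $C(E)\times C(E,\mathbb R^m)$ is infinitely differentiable. In case (B2) this is immediate. In case (B3) the two integrals are rational expressions, with positive denominators, in terms
$$\int b(x,y,u(x))\beta(y)e^{w(y)}\eta(dy)$$
and the same terms without $e^w$, where $b$ is smooth in $v$. Each such term is a bounded multilinear function of $b^u\in C(E\times E)$, $\beta\in L^1(\eta)$ and $e^w\in C(E)$.

At $(\alpha,u_\alpha,w_\alpha,\lambda_\alpha)$ we have $F=0$, and the derivative of $F$ in $(u,w,\lambda)$ has the following three properties.

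- The derivative of $F_1$ in $u$ is multiplication by $F_2=0$.
- The derivative of $F_1$ in $(w,\lambda)$ is $(z,t)\mapsto e^{w_\alpha+\lambda_\alpha}(\hat Pz-z-t)$, where $\hat P$ has the continuous positive density $q_\alpha$. This is an isomorphism onto $C(E)$, since the Poisson equation for $\hat P$ is uniquely solvable with $z(\bar x)=0$.
- The derivative of $F_2$ in $u$ is multiplication by $e^{w_\alpha+\lambda_\alpha}\partial_v^2G_\alpha(x,u_\alpha(x))$, which is invertible by (B1).

So the derivative is triangular and invertible. The implicit function theorem gives a locally unique, infinitely differentiable solution of $F=0$ as a function of $\beta$. By Lemmas 1 and 3, it equals $(u_\beta,w_\beta,\lambda_\beta)$ for $\beta\in A$ near $\alpha$. Compactness of $A$ now gives the assertions of (A3) and (A4) concerning $\lambda$; in case (B3) we use $\|h\|_{L^1}\le|h|$.

The assertions concerning $\ell$ are clear in case (B2). In case (B3),
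$$\ell''_\alpha[h]=-\frac{h(y)^2}{\alpha(y)^2}+\frac{Z_h(x,v)^2}{Z_\alpha(x,v)^2}.\tag{13}$$
Condition (A4) follows because the functions in $A$ are bounded away from zero, $p_0$ is uniformly continuous, and the $L^2$ and uniform metrics are uniformly equivalent on the compact set $A$. ∎

In the nonparametric case the growth of $k(\varepsilon)$ is polynomial, however large the metric entropy of $A$ is.

**THEOREM 4.** *If (A1), (B1) and (B3) hold, there are $C,\kappa>0$ such that $s_j(\alpha)\le Cj^{-1/2}-\kappa$ for all $j$ and $\alpha$. Consequently the index $\nu$ is finite, and $k(\varepsilon)=O(\varepsilon^{-n})$ for some $n$.*

*Proof.* The densities $m_\alpha$ are uniformly bounded below, and the functions $\alpha\in A$ are uniformly bounded above. So by (9) and (13),
$$Q_\alpha[h]\le-\kappa|h|^2+\Phi_\alpha(h,h),$$
where $\Phi_\alpha$ collects the second term of (13) and $-\lambda''_\alpha$.

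By Proposition 2, $\Phi_\alpha$ extends to a bounded bilinear form on $L^1(\eta)\times L^1(\eta)$. By compactness of $A$ its norm is at most a constant $C$. Such a form is given by a kernel in $L^\infty(\eta\otimes\eta)$ bounded by $C$. For $L^2$-orthonormal $e_1,\dots,e_j$, Bessel's inequality therefore gives
$$\sum_i\Phi_\alpha(e_i,e_i)^2\le C^2 .$$
So every $j$-dimensional subspace contains a unit vector with $\Phi_\alpha(h,h)\le Cj^{-1/2}$. This is the bound on $s_j$, and Theorem 2(ii) gives the rest. ∎

In the two examples, $I_0$ and $I_1=I_0'$ are the modified Bessel functions, and $\mathbb T=\mathbb R/2\pi\mathbb Z$ carries the normalized Haar measure.

**Example 1 (an angle with an unknown offset).** Let $E=U=\mathbb T$, $A=[0,2\pi]$, $c(x,v)=-\cos x$, and
$$X_{n+1}=v_n+\alpha+\zeta_n .$$
The $\zeta_n$ are independent with density $e^{b\cos y}/I_0(b)$, where $b>0$.

If $\int e^{i\alpha}\mu(d\alpha)=Re^{i\phi}$ with $R\ge0$, then (3) for $g_\mu$ is solved by $w=\gamma c$ up to a constant, with
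$$G(x,v)=\gamma c(x)+\log I_0\big(|bRe^{i(v+\phi)}-\gamma|\big)-\log I_0(b).\tag{14}$$
Hence $u_\alpha=-\alpha$, the cost $\lambda_\alpha$ is constant, and
$$\Delta(\mu)=\log I_0(\gamma-bR)-\log I_0(\gamma-b).$$
The twisted density is proportional to $e^{(b-\gamma)\cos y}$. So $Q_\alpha[h]=\sigma(b)h^2$, where
$$\sigma(b)=b\,I_1(\gamma-b)/I_0(\gamma-b)$$
has the sign of $\gamma-b$.

Define $t_\varepsilon\ge|\gamma-b|$ by $I_0(t_\varepsilon)=e^\varepsilon I_0(\gamma-b)$, and put $R_\varepsilon=(\gamma-t_\varepsilon)/b$. Then $\Delta(\mu)\le\varepsilon$ if and only if $R\ge R_\varepsilon$. If $R_\varepsilon\le0$, then $k(\varepsilon)=1$. If $0<R_\varepsilon<1$, the convex hull of a subset of the unit circle stays at distance at least $R_\varepsilon$ from the origin exactly when the subset lies in an arc of length $2\arccos R_\varepsilon$. Corollary 1 then gives
$$k(\varepsilon)=\lceil\pi/\arccos R_\varepsilon\rceil .$$
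There are four regimes, with asymptotics as $\varepsilon\to0$.

| Risk factor | Smallest family |
|---|---|
| $\gamma\le b/2$ | $k(0)=1$ |
| $b/2<\gamma<b$ | $k(0)=\lceil\pi/\arccos(2\gamma/b-1)\rceil$ |
| $\gamma=b$ | $k(\varepsilon)\sim\frac\pi2\sqrt b\;\varepsilon^{-1/4}$ |
| $\gamma>b$ | $k(\varepsilon)\sim\pi\sqrt{\sigma(b)/2}\;\varepsilon^{-1/2}$ |

The third line is the borderline case. There $\nu=0$ but $k(\varepsilon)$ is unbounded, so the strict inequality in Theorem 2(ii) cannot be relaxed.

**Example 2 (an infinite dimensional parameter set).** Fix an integer $\nu\ge0$. Let $E=[0,1]\times\mathbb T^{\nu+1}$ and $U=\mathbb T^{\nu+1}$. Write a state as $x=(\tau,x^0,\dots,x^\nu)$ and let $c=-\sum_j\cos x^j$. The variables $\tau_n$, $n\ge1$, are independent and uniform, and
$$X^0_{n+1}=v^0_n+\alpha^0(\tau_n)+\zeta^0_n,\qquad X^j_{n+1}=v^j_n+\alpha^j+\zeta^j_n\quad(1\le j\le\nu).$$
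The noises are independent and as in Example 1, with $b_0>\gamma$ and $b_j<\gamma$ for $j\ge1$. The unknown function $\alpha^0:[0,1]\to[-1,1]$ is 1-Lipschitz, and $\alpha^j\in[-1,1]$. Thus $A$ is compact and convex in $L^2[0,1]\times\mathbb R^\nu$.

Formula (14) applies to each coordinate with $R=1$. So $\lambda_\alpha$ is constant and $u_\alpha(x)=-(\alpha^0(\tau),\alpha^1,\dots,\alpha^\nu)$. Also
$$\ell''_\alpha[h]=-b_0\cos(y^0-v^0-\alpha^0(\tau))\,h^0(\tau)^2-\sum_{j\ge1}b_j\cos(y^j-v^j-\alpha^j)\,(h^j)^2 .$$
The $L^2$ and uniform metrics are uniformly equivalent on $A$, so (A1)–(A4) hold, and
$$Q_\alpha[h]=\sigma(b_0)\int_0^1h^0(\tau)^2d\tau+\sum_{j=1}^\nu\sigma(b_j)(h^j)^2 .$$
Here $\sigma(b_0)<0<\sigma(b_j)$ for $j\ge1$. By Theorem 2, $k(\varepsilon)\asymp\varepsilon^{-\nu/2}$, and $k(0)<\infty$ when $\nu=0$.

Stationary families must be far larger. We have
$$|b_0e^{i\theta}-\gamma|^2=(b_0-\gamma)^2+2b_0\gamma(1-\cos\theta),$$
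and $\log I_0(\sqrt t)$ has a positive continuous derivative on $[0,\infty)$. So the function $D$ of Lemma 4 is at least a constant times $\operatorname{dist}(u^0(x),-\alpha^0(\tau))^2$. If one stationary control is $\varepsilon$-optimal at both $\alpha$ and $\beta$, it follows that
$$\|\alpha^0-\beta^0\|_{L^2}\le C\sqrt\varepsilon .$$
For small $t$, the Lipschitz class contains at least $e^{\kappa'/t}$ functions at mutual $L^1$ distances, and hence $L^2$ distances, greater than $t$ (see [4]). Therefore, for some $\kappa>0$ and all small $\varepsilon$, a family of stationary controls that is $\varepsilon$-optimal in the sense of [7] has at least $\exp(\kappa\varepsilon^{-1/2})$ members.
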